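# THE PRICE OF REGULAR PARTITIONS IN PIECEWISE POLYHEDRAL RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multilinear function can be relaxed by partitioning its domain into hyper-rectangles and convexifying its graph over each of them. Kim, Richard, and Tawarmalani showed that a regular partition (a grid) may have to be exponentially larger than a partition that it refines. We ask instead how much accuracy is lost when a partition with $L$ elements is replaced by the best grid with at most $L^a$ elements, which need not refine it. Accuracy is measured by the largest vertical gap of the relaxation. For fixed degree $d$ and fixed $a>1$, we determine the worst-case loss over all dimensions up to a constant factor. It is $\Theta(1)$ for $d=2$, $\Theta(\log\log L)$ for $d=3$, and $\Theta\big((\log L/\log\log L)^{(d-3)/2}\big)$ for $d\ge4$. The lower bounds are attained by partitions that come from decision trees.

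**Key words.** Multilinear optimization, Piecewise relaxations, Non-regular partitions, Grothendieck's theorem

**AMS subject classifications.** 90C26, 90C23, 41A63

## 1. Introduction.

We consider relaxations of the constraint

$$w=f(z),\qquad z\in\mathcal Z:=[-1,1]^n,\tag{1.1}$$

where $f$ is a multilinear function of degree at most $d$. Other finite bounds on $z$ reduce to these by scaling. We write $[n]=\{1,\dots,n\}$ and use natural logarithms.

We follow the terminology of Kim, Richard, and Tawarmalani [8]. A *hyper-rectangular partition (HP)* is a finite family $\mathcal Q$ of full-dimensional axis-parallel boxes with disjoint interiors and union $\mathcal Z$. It is *regular*, or an *RHP*, if it is a product of partitions of the coordinate intervals. It *comes from a decision tree* if it can be obtained by repeatedly splitting one box with a hyperplane $z_i=\text{constant}$, as in spatial branch-and-bound.

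The smallest piecewise polyhedral relaxation of (1.1) over $\mathcal Q$ is

$$(z,w)\in\bigcup_{Q\in\mathcal Q}\operatorname{conv}\{(\bar z,f(\bar z))\mid \bar z\in Q\}.\tag{1.2}$$

Let $\operatorname{cav}_Qf$ and $\operatorname{vex}_Qf$ be the concave and convex envelopes of $f$ over $Q$. We measure the accuracy of (1.2) by

$$\operatorname{gap}(f,Q)=\max_{z\in Q}\big(\operatorname{cav}_Qf(z)-\operatorname{vex}_Qf(z)\big),\qquad \operatorname{gap}(f,\mathcal Q)=\max_{Q\in\mathcal Q}\operatorname{gap}(f,Q).$$

The largest value of $|w-f(z)|$ allowed by (1.2) lies between half of this gap and the gap itself.

Mixed-integer formulations of (1.2) usually require an RHP; see [9, 12]. Locally ideal formulations for arbitrary HPs are given in [8]. They are motivated there by an HP with $O(n^2+nK)$ elements whose regular refinements all have at least $K^n$ elements [8, Proposition 3.1 and Remark 3.2]. However, a modeler who wants to relax (1.1) does not need to refine any given partition. A partition with a comparable gap serves equally well. This raises the question of how much accuracy regularity costs when the grid can be chosen freely.

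For $a\ge1$, we define the *price of regularity* $\rho_{d,a}(L)$ as the infimum of the numbers $\rho$ with the following property. For every $n$, every multilinear $f$ of degree at most $d$, and every HP $\mathcal Q$ with at most $L$ elements, some RHP $\mathcal R$ with at most $L^a$ elements satisfies

$$\operatorname{gap}(f,\mathcal R)\le\rho\operatorname{gap}(f,\mathcal Q).$$

An RHP with $L^a$ elements subdivides at most $a\log_2L$ variables, whereas a decision tree with $L$ leaves can branch on $L-1$ different variables. One might therefore expect the price to grow like a power of $L$.

To our knowledge, this quantity has not been studied. Over a single box, convexification errors are analyzed in [1] for monomials and in [4] for bilinear functions. The choice of one branching point for a trilinear monomial is treated in [11], and convergent relaxations over unions of boxes are constructed in [13]. In approximation theory, Babenko, Leskevich, and Mirebeau [2] find sharp error asymptotics for interpolation over adaptive box partitions. In their setting, the function and the dimension are fixed while $L$ grows. Here, both may depend on $L$.

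For $L\ge16$, define

$$R_d(L)=\begin{cases}1,&d=2,\\ \log\log L,&d=3,\\ \left(\dfrac{\log L}{\log\log L}\right)^{(d-3)/2},&d\ge4.\end{cases}$$

Our main result, Theorem 3.4, is that $\rho_{d,a}(L)=\Theta(R_d(L))$ for all fixed $d\ge2$ and $a>1$. It combines (i) an upper bound that holds for every HP in every dimension, and (ii) explicit functions and decision trees that attain this bound up to a constant. The proof of (i) borrows Grothendieck's theorem [10], the use of outer functions in complex interpolation [6], the choice of an extremal point in complex plank theorems [3, 7], and the stability of regularized minimizers [5]. We indicate below where each of them enters.

## 2. Relaxations Over RHPs.

In this section, we prove the upper bound. In section 2.1, we express the gap through the Hessian of $f$ and settle the bilinear case. In section 2.2, we introduce vectors that certify bounds on the Hessian. In section 2.3, we show that an HP yields an inexpensive certificate at each point. In section 2.4, we use certificates at suitably chosen points to build one RHP for the whole domain.

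### 2.1. The Gap and the Hessian.

We denote by $h(Q)$ the vector of half side lengths of a box $Q$. For $A\in\mathbb C^{n\times n}$ and $h\in\mathbb R^n_{>0}$, let

$$\|A\|_h=\max\{|x^\intercal Ay| : x,y\in\mathbb C^n,\ |x_i|\le h_i,\ |y_i|\le h_i\ \ \forall i\in[n]\}.$$

**Lemma 2.1.** *Let $f$ be a polynomial of degree at most $d$ and let $Q$ be a box. Then*

$$\operatorname{gap}(f,Q)=2\min_{\psi\text{ affine}}\max_{z\in Q}|f(z)-\psi(z)|.\tag{2.1}$$

*In particular, shrinking $Q$ or fixing variables does not increase the gap. Moreover,*

$$\operatorname{gap}(f,Q)\le\max_{z\in Q}\|\nabla^2f(z)\|_{h(Q)}\le8d^4\operatorname{gap}(f,Q).\tag{2.2}$$

*Proof.* If $|f-\psi|\le\eta$ on $Q$, then both envelopes lie between $\psi-\eta$ and $\psi+\eta$. Conversely, let $\gamma=\operatorname{gap}(f,Q)$. An affine function separates the concave function $\operatorname{cav}_Qf$ from the convex function $\operatorname{vex}_Qf+\gamma$. It lies between $f$ and $f+\gamma$, which proves (2.1).

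The first inequality in (2.2) follows from Taylor's formula at the center of $Q$. For the second, scale so that $Q=\mathcal Z$. Let $p$ be a polynomial of degree at most $d$ and let $z,x\in\mathcal Z$. Markov's inequality on the segments from $z$ to $x$ and from $z$ to $-x$ gives $|\nabla p(z)^\intercal(\pm x-z)|\le2d^2\max_{\mathcal Z}|p|$. Hence $|\nabla p(z)^\intercal x|\le2d^2\max_{\mathcal Z}|p|$. Apply this bound twice, starting from $p=f-\psi$ with $\psi$ optimal in (2.1). We obtain $|x^\intercal\nabla^2f(z)y|\le2d^4\gamma$ for $x,y\in\mathcal Z$. Passing to complex $x$ and $y$ costs a factor of at most four. ∎

**Proposition 2.2.** *If $f$ has degree at most two and $\mathcal Q$ is an HP with at most $L$ elements, then some RHP with at most $L$ elements has gap at most $4\operatorname{gap}(f,\mathcal Q)$.*

*Proof.* Translating the argument changes $f$ by an affine function. By (2.1), $\operatorname{gap}(f,Q)$ therefore depends only on $h(Q)$. It is nondecreasing and homogeneous of degree two in $h(Q)$. An element of $\mathcal Q$ of largest volume has $\prod_ih_i\ge1/L$. Divide the $i$th axis into $\lfloor1/h_i\rfloor$ equal intervals. There are at most $L$ resulting boxes, and their half side lengths are at most $2h_i$. ∎

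### 2.2. Diagonal Certificates.

We say that $b\in\mathbb R^n_+$ *dominates* $A\in\mathbb C^{n\times n}$ if

$$|x^\intercal Ay|^2\le\Big(\sum_ib_i|x_i|^2\Big)\Big(\sum_ib_i|y_i|^2\Big),\qquad\forall x,y\in\mathbb C^n.$$

If $b$ dominates $A$ and $b'$ dominates $A'$, then $|\alpha|b+|\alpha'|b'$ dominates $\alpha A+\alpha'A'$, by the Cauchy–Schwarz inequality. Let $A_{I\times J}$ be obtained from $A$ by setting the entries outside $I\times J$ to zero. If $b$ dominates $A$, then

$$\|A_{I\times J}\|_h\le\Big(\sum_{i\in I}b_ih_i^2\Big)^{1/2}\Big(\sum_{i\in J}b_ih_i^2\Big)^{1/2}.\tag{2.3}$$

Grothendieck's theorem in its factorization form [10, section 2] gives a converse. It states that, for every $A$, there are probability vectors $p,q$ such that

$$|x^\intercal Ay|\le K_G\|A\|_{\mathbf 1}\Big(\sum_ip_i|x_i|^2\Big)^{1/2}\Big(\sum_iq_i|y_i|^2\Big)^{1/2},\qquad\forall x,y\in\mathbb C^n,$$

where $K_G<2$ is an absolute constant. Using $p+q$ and rescaling, we see that for all $A$ and $h>0$,

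$$\text{some } b \text{ dominating } A \text{ satisfies }\ \sum_ib_ih_i^2\le4\|A\|_h.\tag{2.4}$$

Since the number of boxes in an RHP is a product, we work on a logarithmic scale. We say that $s\in\mathbb R^n_+$ *covers* $A$ if $(e^{s_i}-1)_{i\in[n]}$ dominates $A$. The next lemma is an instance of the interpolation principle in [6]. We denote the unit circle by $\mathbb T$ and integrate over it with respect to the uniform probability measure.

**Lemma 2.3.** *Let $P$ be a matrix-valued polynomial on $\mathbb C^m$. Let $s:\mathbb T^m\to\mathbb R^n_+$ be a bounded Borel function such that $s(\zeta)$ covers $P(\zeta)$ for all $\zeta\in\mathbb T^m$. If $|\hat\zeta_k|<1$ for all $k$, then $P(\hat\zeta)$ is covered by*

$$\int_{\mathbb T^m}s(\zeta)\prod_{k\in[m]}\frac{1-|\hat\zeta_k|^2}{|\zeta_k-\hat\zeta_k|^2}\,d\zeta .$$

*Moreover, the vectors that cover a given matrix form a closed convex set.*

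*Proof.* Closedness is clear. We may thus add a small positive constant to $s$ and pass to the limit at the end. By treating one variable at a time, we may also assume that $m=1$.

Let $b_i=e^{s_i}-1$, and let $\log\beta_i$ be the Poisson integral of $\log b_i$ at $\hat\zeta$. The outer function $O_i$ with boundary modulus $b_i^{-1/2}$ is bounded and holomorphic in the unit disc, and $|O_i(\hat\zeta)|=\beta_i^{-1/2}$. For Euclidean unit vectors $x,y$, the bounded holomorphic function $\sum_{i,j}x_iO_iP_{ij}O_jy_j$ has modulus at most one almost everywhere on $\mathbb T$, and hence also at $\hat\zeta$. It follows that $\beta$ dominates $P(\hat\zeta)$. Since $t\mapsto\log(1+e^t)$ is convex, $\log(1+\beta_i)$ is at most the Poisson integral of $s_i$.

Convexity follows by taking $P$ constant and $s$ two-valued. ∎

### 2.3. Certificates at a Single Point.

For the rest of section 2, we fix $d\ge3$, $a>1$, and $\delta\in(0,1)$ with

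$$(1+2\delta)(1+\delta)^2(2+\delta)\le2a.\tag{2.5}$$

The letter $C$ denotes constants that depend only on $d$ and $a$ and may change between occurrences. We set $r=d-2$ and $\ell=\log L$, where $L\ge16$. We write

$$H=\nabla^2f=H_0+\dots+H_r,$$

where $H_j$ is homogeneous of degree $j$. Let $\mathbb D^n=\{z\in\mathbb C^n:|z_i|<1\ \forall i\}$. For $z\in\mathbb D^n$, let $\mathcal A(z)$ consist of the matrices

$$H_j(z),\qquad\partial_iH_j(z),\qquad H_j(v),$$

where $0\le j\le r$, $i\in[n]$, and $v$ ranges over the Euclidean unit ball of $\mathbb R^n$. The last two types are needed only to gain the $\log\log L$ in the denominator of $R_d(L)$ when $d\ge4$.

**Proposition 2.4.** *There is $c_0>0$, depending only on $d$ and $a$, with the following property. Suppose that $\operatorname{gap}(f,\mathcal Q)\le c_0\ell$ for an HP $\mathcal Q$ with at most $L$ elements. Then, for every $z\in\mathbb D^n$, some vector $s$ covers all matrices in $\mathcal A(z)$ and satisfies $\sum_is_i\le(1+\delta)^2(2+\delta)\ell$.*

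*Proof.* We first attach a vector to each real point. Let $\Lambda$ be a constant, specified below, that depends only on $d$ and $\delta$. For $p\in\mathcal Z$, let $Q(p)$ be the first element of $\mathcal Q$ that contains $p$, and set $g_i(p)=\min\{1,12h_i(Q(p))\}$. If $c_0$ is small enough, then (2.2) and (2.4) give a vector $b(p)$ that dominates $\Lambda H(p)$ and satisfies $\sum_ib_i(p)g_i(p)^2<\delta\ell$.

After a small increase in every coordinate, such a vector dominates $\Lambda H$ in a neighborhood of $p$. By compactness of the boxes, we may therefore take $b(\cdot)$ to be Borel with finitely many values. Set $\sigma_i(p)=\log(1+b_i(p))$. Since $g_i\le1$,

$$\sigma_i(p)\le2\log(1/g_i(p))+b_i(p)g_i(p)^2.\tag{2.6}$$

We next average these vectors. Let $\xi$ have density $\nu(\xi)=\prod_i\cos^2(\pi\xi_i/2)$ on $\mathcal Z$, extended by zero. Independently, let $\zeta$ be uniform on $\mathbb T^4$ and set $t_k=\operatorname{Re}\zeta_k$. Define

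$$Z(t,\xi)=\frac{t_1\operatorname{Re}z+t_2\operatorname{Im}z}{4}+\frac{2+t_3}{6}\,\xi\ \in\mathcal Z,\qquad\bar\sigma=\mathbb E\,\sigma(Z).$$

Given $t$, the coordinates of $Z$ are independent and have densities at most $6$. Hence $\pi_Q:=\Pr(Q(Z)=Q)$ is at most $\prod_i\min\{1,12h_i(Q)\}$. By (2.6) and the bound $\log L$ on the entropy of $(\pi_Q)$,

$$\sum_i\bar\sigma_i\le2\sum_{Q\in\mathcal Q}\pi_Q\log(1/\pi_Q)+\delta\ell\le(2+\delta)\ell.$$

It remains to show that $(1+\delta)^2\bar\sigma$ covers each nonzero $A\in\mathcal A(z)$. Such a matrix is a coefficient of the polynomial $(\alpha,\tau)\mapsto H(\alpha z+\tau v)$ for some real $v$ with $\|v\|_2\le1$. For $\partial_iH_j(z)$, we take $v=e_i$. Fix this $v$.

Choose $\eta\in(0,1/(2\pi))$, depending only on $\delta$, so that both $(1-2\pi\eta)^{-1}$ and $\big(\frac{1+\eta}{1-\eta}\big)^4$ are at most $1+\delta$. Define

$$\mu(\xi)=\min_{-1\le\tau\le1}\nu(\xi+\eta\tau v).$$

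The random variables $\tan(\pi\xi_i/2)$ are independent with mean zero and variance one. Thus

$$\int|v^\intercal\nabla\nu|=\pi\,\mathbb E\Big|\sum_iv_i\tan(\pi\xi_i/2)\Big|\le\pi .$$

Since $\nu(\xi)-\mu(\xi)\le\eta\int_{-1}^1|v^\intercal\nabla\nu(\xi+\eta\tau v)|\,d\tau$, it follows that $\int\mu\ge1-2\pi\eta\ge(1+\delta)^{-1}$.

Fix $\xi$ with $\mu(\xi)>0$. The point $p_\xi(t)=Z(t,\xi+\eta t_4v)$ belongs to $\mathcal Z$ for all $t\in[-1,1]^4$. Let $\sigma_\xi=\mathbb E_t\,\sigma(p_\xi(t))$. The polynomial $F(t)=H(p_\xi(t))$ has degree at most $r$ in each variable. Therefore

$$P(\zeta)=(\zeta_1\zeta_2\zeta_3\zeta_4)^r\,F\Big(\frac{\zeta_1+\zeta_1^{-1}}2,\dots,\frac{\zeta_4+\zeta_4^{-1}}2\Big)$$

is a polynomial. On $\mathbb T^4$, the vector $\sigma(p_\xi(\operatorname{Re}\zeta))$ covers $\Lambda P(\zeta)$. By Lemma 2.3 and the choice of $\eta$, the vector $(1+\delta)\sigma_\xi$ covers $\Lambda P(\zeta)$ whenever $|\zeta_k|\le\eta$ for all $k$.

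By polynomial interpolation, the coefficients of $F$ are fixed linear combinations of finitely many such values of $P$. With the variable $\kappa=(2+t_3)/6$ in place of $t_3$, we have

$$F=H\big(\tfrac14t_1\operatorname{Re}z+\tfrac14t_2\operatorname{Im}z+\kappa\xi+\eta\kappa t_4v\big).$$

The monomials in which $\kappa$ and $t_4$ have equal exponents do not involve $\xi$. Their coefficients determine those of $(\alpha_1,\alpha_2,\tau)\mapsto H(\alpha_1\operatorname{Re}z+\alpha_2\operatorname{Im}z+\tau v)$, and hence determine $A$. All these steps are linear, with weights that depend only on $d$ and $\eta$. We conclude that $A$ is a linear combination of values $P(\zeta)$ with $|\zeta_k|\le\eta$, in which the sum of the absolute weights is bounded in terms of $d$ and $\delta$. We choose $\Lambda$ to be this bound. Then $(1+\delta)\sigma_\xi$ covers $A$.

Finally, $\mu(\xi)\le\nu(\xi+\eta t_4v)$ and $\sigma\ge0$, so a translation of $\xi$ gives $\int\mu(\xi)\sigma_\xi\,d\xi\le\bar\sigma$ componentwise. By convexity, the average of $(1+\delta)\sigma_\xi$ with respect to the density $\mu/\!\int\!\mu$ covers $A$. This average is at most $(1+\delta)^2\bar\sigma$. ∎

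### 2.4. One RHP for the Whole Domain.

Assume that the hypothesis of Proposition 2.4 holds. The function

$$G(t)=t-\tfrac12\log(1+t),\qquad t\ge0,$$

is increasing and strictly convex, and it satisfies $t/2\le G(t)\le t$. For $z\in\mathbb D^n$, define

$$W(z)=\min\Big\{\sum_iG(s_i)\ \Big|\ s\text{ covers all matrices in }\mathcal A(z)\Big\}.\tag{2.7}$$

By Lemma 2.3, this is a convex program with a unique minimizer $s(z)$. By Proposition 2.4,

$$0\le W(z)\le(1+\delta)^2(2+\delta)\ell.\tag{2.8}$$

If $b$ dominates the matrices in $\mathcal A(z)$, then adding $O(\|z-z'\|_2)$ to each coordinate of $b$ gives a vector that dominates those in $\mathcal A(z')$. Here the implied constant may depend on $f$. Hence $W$ is continuous. Since the minimizers are bounded and unique, $s(\cdot)$ is continuous as well.

We call $h\in(0,1]^n$ *admissible* if $\prod_ih_i\ge L^{-a}$. We obtain such a vector from a point where $W$, minus a penalty, is largest, and we examine the complex lines through this point. A similar device is used for products of polynomials in [7, Theorem 1.3], following [3].

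**Proposition 2.5.** *Suppose that the hypothesis of Proposition 2.4 holds. There are constants $C_1,C_2$, depending only on $d$ and $a$, such that for every positive probability vector $\omega$ there exist $\theta\in(0,1]^n$ and an admissible $h$ with $\sum_i\omega_i\log(1/\theta_i)\le C_1$ and*

$$\|H_j(u)\|_h\le C_2\,\ell\,R_d(L)\quad\text{for all } j \text{ and all } u\in\mathbb C^n \text{ with } |u_i|\le\theta_i\ \forall i.\tag{2.9}$$

*Proof.* Let $B(z)=-\sum_i\omega_i\log(1-|z_i|^2)$. Since $W$ is bounded and continuous, $W-\ell B$ attains its maximum over $\mathbb D^n$ at some point $z^*$. Comparison with $z=0$ gives $B(z^*)\le C$. Set

$$s^*=s(z^*),\qquad\theta_i=\frac{1-|z_i^*|^2}{4},\qquad h_i^2=\exp\big(-(1+2\delta)G(s_i^*)\big).$$

The bound on $\theta$ follows, and $h$ is admissible by (2.5) and (2.8).

Fix $u$ with $|u_i|\le\theta_i$ for all $i$. Throughout this proof, $m$ and $m'$ range over the powers of two $1,2,4,\dots$. Define

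$$s^m=\int_{\mathbb T}s\big(z^*+\zeta u/\sqrt m\big)\,d\zeta,\qquad b^m_i=e^{s_i^m}-1 .$$

The circle of integration lies in $\mathbb D^n$. By Lemma 2.3 with $\hat\zeta=0$, the vector $s^m$ is feasible for (2.7) at $z^*$.

Now let $P$ be one of the polynomials $H_j$ or $\partial_iH_j$, homogeneous of degree $q$. For $\zeta\in\mathbb T$, the matrix

$$P(\zeta z^*+u/\sqrt m)=\zeta^qP(z^*+\zeta^{-1}u/\sqrt m)$$

is covered by $s(z^*+\zeta^{-1}u/\sqrt m)$. Applying Lemma 2.3 once more, we find that

$$m^{q/2}b^m\text{ dominates }P(u).\tag{2.10}$$

*We first show that $s^m$ is nearly optimal at $z^*$.* Write

$$1-|z_i^*+\zeta u_i/\sqrt m|^2=(1-|z_i^*|^2)(1-X_i(\zeta)).$$

Then $|X_i|\le9/(16\sqrt m)$ and $\int X_i\le1/(16m)$. Since $-\log(1-X)\le X+X^2$ for $|X|\le9/16$, the mean of $B$ over the circle is at most $B(z^*)+1/m$. Convexity of $G$ and the choice of $z^*$ give

$$\sum_iG(s_i^m)\le\int_{\mathbb T}W\big(z^*+\zeta u/\sqrt m\big)\,d\zeta\le W(z^*)+\frac\ell m.\tag{2.11}$$

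*We next show that $s^m$ is much larger than $s^*$ in only a few coordinates.* This is a stability argument of the kind used in [5]. Optimality of $s^*$ implies that $\sum_iG'(s_i^*)(s_i^m-s_i^*)\ge0$. With $\chi_i=(1+s_i^m)/(1+s_i^*)$, inequality (2.11) yields

$$\frac12\sum_i(\chi_i-1-\log\chi_i)=\sum_i\big[G(s_i^m)-G(s_i^*)-G'(s_i^*)(s_i^m-s_i^*)\big]\le\frac\ell m .$$

Every term is nonnegative, so $E_m=\{i:\chi_i>1+\delta\}$ has at most $C\ell/m$ elements. For $i\notin E_m$,

$$e^{s_i^m}h_i^2\le\exp\big(\delta-\delta s_i^*+(\tfrac12+\delta)\log(1+s_i^*)\big)\le C.$$

We have $e^t-1\le\min\{1,t\}e^t$ for $t\ge0$, and $\sum_is_i^m\le C\ell$ by (2.11). Consequently,

$$b_i^mh_i^2\le C\quad\forall i\notin E_m,\qquad\sum_{i\notin E_m}b_i^mh_i^2\le C\ell.\tag{2.12}$$

The same computation shows that $b_i^*=e^{s_i^*}-1$ satisfies (2.12) with no exceptional set.

*We now combine the different values of $m$.* Let $V_m=[n]\setminus\bigcup_{m'\ge m}E_{m'}$. These sets increase with $m$, and $|[n]\setminus V_m|\le C\ell/m$. By (2.3), (2.10), and (2.12), the block $V_1\times V_1$ of $P(u)$ has norm at most $C\ell$. For $m\ge2$, the square $V_m\times V_m$ is obtained from $V_{m/2}\times V_{m/2}$ by adding the blocks

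$$(V_m\setminus V_{m/2})\times V_m\qquad\text{and}\qquad V_{m/2}\times(V_m\setminus V_{m/2}).$$

By the same three relations, each of these blocks has norm at most $Cm^{q/2}(\ell/m)^{1/2}\ell^{1/2}$. Hence

$$\|P(u)_{V_m\times V_m}\|_h\le C\ell\sum_{m'\le m}(m')^{(q-1)/2}.\tag{2.13}$$

Moreover, $V_m=[n]$ for some $m\le C\ell$. If $d=3$, then $q\le1$, and (2.13) gives $\|H_j(u)\|_h\le C\ell\log\ell$. This is (2.9).

*Finally, we treat $d\ge4$*, so that $r\ge2$. The polynomials $\partial_iH_j$ have degree at most $r-1$. Since $h$ does not depend on $u$, (2.13) shows that

$$\|\partial_iH_j(\tilde u)\|_h\le C\ell^{r/2}\log\ell\quad\text{whenever }|\tilde u_l|\le\theta_l\ \forall l.\tag{2.14}$$

Let $k=\ell/\log\ell$, so that $R_d(L)=k^{(r-1)/2}$, and take $m\in[k,2k)$. By (2.13), the block $V_m\times V_m$ of $H_j(u)$ has norm at most $C\ell k^{(r-1)/2}$. The set $I=[n]\setminus V_m$ has at most $C\ell/k=C\log\ell$ elements. As $H_j(u)$ is symmetric, it suffices to bound its block $I\times[n]$.

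Let $K=\{i:h_i<\ell^{-1/4}\}$. Admissibility gives $|K|\le4ak$. Write $u=u'+u''$, where $u'$ is supported on $K$ and $u''$ is supported on its complement.

Interpolate the polynomial $\tau\mapsto H_j(\operatorname{Re}u'+\tau\operatorname{Im}u')$ at $r+1$ fixed points of $[-1,1]$, and evaluate it at $\sqrt{-1}$. This expresses $H_j(u')$ as a combination, with bounded weights, of matrices $H_j(v)$ with $v$ real and $\|v\|_2\le2\sqrt{|K|}$. By homogeneity and the definition of $\mathcal A(z^*)$, the vector $Ck^{r/2}b^*$ dominates $H_j(u')$. Thus

$$\|H_j(u')_{I\times[n]}\|_h\le Ck^{r/2}(|I|\,\ell)^{1/2}\le C\ell k^{(r-1)/2}.$$

By the symmetry of third derivatives, the $i$th row of $H_j(u)-H_j(u')$ equals

$$\int_0^1(u'')^\intercal\,\partial_iH_j(u'+\tau u'')\,d\tau .$$

We have $h_i\le1$ and $|u''_l|\le\ell^{1/4}h_l$ for all $l$. Using (2.14) and summing over $i\in I$, we get

$$\|(H_j(u)-H_j(u'))_{I\times[n]}\|_h\le C\ell^{r/2+1/4}(\log\ell)^2\le C\ell k^{(r-1)/2}.$$

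This proves (2.9). ∎

**Theorem 2.6.** *Let $d\ge2$, $a>1$, and $L\ge16$. For every multilinear $f$ of degree at most $d$ and every HP $\mathcal Q$ with at most $L$ elements, there is an RHP $\mathcal R$ with at most $L^a$ elements such that*

$$\operatorname{gap}(f,\mathcal R)\le C\,R_d(L)\operatorname{gap}(f,\mathcal Q).$$

*The constant $C$ depends only on $d$ and $a$. The discretization points of $\mathcal R$ are equally spaced on each axis.*

*Proof.* By Proposition 2.2, we may assume that $d\ge3$. If $\operatorname{gap}(f,\mathcal Q)=0$, then $f$ is affine and there is nothing to prove. Otherwise, scale $f$ so that $\operatorname{gap}(f,\mathcal Q)=c_0\ell$.

Let $\mathcal T$ be the set of all $t\in\mathbb R^n_+$ for which (2.9) holds with $\theta_i=e^{-t_i}$ and some admissible $h$. By Hadamard's three-lines theorem, the logarithm of the maximum modulus of a polynomial over a centered polydisc is convex in the logarithms of the radii. We apply this to $(x,y,u)\mapsto x^\intercal H_j(u)y$. Since admissibility is a convex condition on $(\log h_i)_i$, the set $\mathcal T$ is convex.

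We claim that some $t\in\mathcal T$ has all coordinates smaller than $2C_1+1$. Otherwise, separation gives a probability vector $\omega'$ with $\omega'^\intercal t\ge2C_1+1$ on $\mathcal T$. The positive probability vector with entries $\omega_i=(\omega_i'+1/n)/2$ then satisfies $\omega^\intercal t>C_1$ on $\mathcal T$. This contradicts Proposition 2.5.

Let $h$ be an admissible vector associated with such a $t$. By the homogeneity of each $H_j$, we have $\|H(z)\|_h\le C\ell R_d(L)$ for all $z\in\mathcal Z$. Divide the $i$th axis into $\lfloor1/h_i\rfloor$ equal intervals. This RHP has at most $L^a$ elements, whose half side lengths are at most $2h_i$. By (2.2), its gap is at most $C\ell R_d(L)$, which proves the theorem. ∎

*Remark* 2.7. The proof uses neither multilinearity nor the disjointness of the boxes. Theorem 2.6 therefore holds for all polynomials of degree at most $d$ and all families of at most $L$ full-dimensional boxes with union $\mathcal Z$.

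## 3. Relaxations Over Non-Regular HPs.

In this section, we show that Theorem 2.6 is best possible. In section 3.1, we describe functions in which one group of variables determines which of the other variables should be subdivided. We specialize them to $d\ge4$ in section 3.2 and to $d=3$ in section 3.3. In section 3.4, we collect the bounds.

We fix $d$ and $a\ge1$, and assume that $L$ is sufficiently large in terms of them. As before, $r=d-2$ and $\ell=\log L$. Let $M=a\log_2L$, so that an RHP with at most $L^a$ elements subdivides at most $M$ variables.

### 3.1. A Family of Multilinear Functions.

For a power of two $k$, let $\alpha_1,\dots,\alpha_k\in\{-1,1\}^k$ be the rows of a Hadamard matrix, and let $\varphi_p^k(x)=\alpha_p^\intercal x/k$. Then $\varphi^k_p(\alpha_{p'})$ equals one if $p=p'$ and zero otherwise. Moreover,

$$\sum_{p\in[k]}\varphi_p^k(x)^2=\|x\|_2^2/k\le\|x\|_\infty^2.\tag{3.1}$$

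Let $N$ be the least power of two that is at least $\max\{k,2M\}$. Given $r\ge1$ and linear forms $g_1,\dots,g_k$ in variables $y$, we consider

$$f(x,y,v)=\sum_{p\in[k]}c_p(x)\,g_p(y)\,\varphi_p^N(v),\qquad c_p(x)=\prod_{t\in[r]}\varphi_p^k(x^t),\tag{3.2}$$

where $x^1,\dots,x^r\in[-1,1]^k$ and $v\in[-1,1]^N$. This function is multilinear of degree $d$. We denote by $g_{p,i}$ the coefficient of $y_i$ in $g_p$, and set $\Gamma=\max_p\sum_i|g_{p,i}|$.

**Lemma 3.1.** *Let $f$ be given by (3.2).*

*(i) Let $\mathcal R$ be an RHP with at most $L^a$ elements, and let $U$ index the $y$ variables that it does not subdivide. Then $\operatorname{gap}(f,\mathcal R)\ge\max_p\sum_{i\in U}|g_{p,i}|$.*

*(ii) Let $Q$ be a box in the domain with center $(\hat x,\hat y,\hat v)$, whose half side lengths in the $x$ variables are at most $\kappa$. Then*

$$\operatorname{gap}(f,Q)\le2r\kappa\Gamma+2\max_{(x,y,v)\in Q}\Big(\sum_pc_p(\hat x)^2g_p(y-\hat y)^2\Big)^{1/2}.$$

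*Proof.* For (i), fix $x^t=\alpha_p$ for all $t$, and set the subdivided $y$ and $v$ variables to zero. The resulting slice lies in one element of $\mathcal R$. On this slice, $f$ is a product of two linear forms in disjoint variables. Their maxima are $\beta=\sum_{i\in U}|g_{p,i}|$ and $\beta'\ge1-M/N\ge1/2$. At the origin of the slice, the envelopes of this product equal $\pm\beta\beta'$. By Lemma 2.1, the gap is at least $2\beta\beta'\ge\beta$.

For (ii), consider the affine function $\psi=\sum_pc_p(\hat x)g_p(\hat y)\varphi_p^N(v)$. By (3.1), $|f-\psi|$ is at most the Euclidean norm of the vector with entries

$$(c_p(x)-c_p(\hat x))\,g_p(y)+c_p(\hat x)\,g_p(y-\hat y).$$

Changing $x^1,\dots,x^r$ one at a time and using (3.1) gives $\|c(x)-c(\hat x)\|_2\le r\kappa$. The claim follows from (2.1). ∎

### 3.2. Degree Four and Higher.

**Example 1.** *Let $d\ge4$. Let $k$ be the largest power of two with $r^2k\log k\le\ell/2$, and let $T=\lceil2M/k\rceil$. Take $k$ disjoint groups of $T$ variables $y$. In (3.2), let $g_p$ be the average of the variables in the $p$th group.*

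In this example, $k=\Theta(\ell/\log\ell)$, $2M\le Tk\le C\ell$, and $\Gamma=1$.

**Proposition 3.2.** *For the function of Example 1, every RHP with at most $L^a$ elements has gap at least $1/2$. Some decision tree with at most $L$ leaves has gap at most $Ck^{-(d-3)/2}$.*

*Proof.* An RHP with at most $L^a$ elements subdivides at most half of the $y$ variables, and hence at most half of some group. The first claim follows from Lemma 3.1(i).

To build the tree, we first divide the range of every $x$ variable into $k^r$ equal intervals. This creates $\exp(r^2k\log k)\le\sqrt L$ cells. In the cell with center $\hat x$, we divide the range of every variable in the $p$th group into

$$N_p=\max\big\{1,\big\lceil(\eta k)^{r/2}|c_p(\hat x)|\big\rceil\big\}$$

equal intervals, where $\eta>0$ is a constant.

The inequality of arithmetic and geometric means and (3.1) give $\sum_p|c_p(\hat x)|^{2/r}\le1$. Also, $\log\max\{1,\lceil t\rceil\}\le rt^{2/r}$ for $t\ge0$. Hence the logarithm of the number of leaves in the cell is

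$$T\sum_p\log N_p\le r\eta Tk.$$

This is at most $\ell/2$ if $\eta$ is small enough in terms of $d$ and $a$. The tree then has at most $L$ leaves.

On each leaf, $|c_p(\hat x)g_p(y-\hat y)|\le|c_p(\hat x)|/N_p\le(\eta k)^{-r/2}$. By Lemma 3.1(ii), the gap is at most

$$2rk^{-r}+2\sqrt k\,(\eta k)^{-r/2}\le Ck^{-(r-1)/2}.\qquad∎$$

### 3.3. Degree Three.

When $r=1$, the bound in Proposition 3.2 no longer tends to zero. We obtain an unbounded ratio by superposing groups of many different sizes.

**Example 2.** *Let $d=3$. Let $J$ be the least positive integer with $J2^J\ge2M$, and let $k=2^J$. Take $y=(y^1,\dots,y^J)$ with $y^j\in[-1,1]^k$. At level $j\in[J]$, split $[k]$ into $2^j$ consecutive blocks of length $k2^{-j}$. If $p$ is the $l$th element of the block $I$ at level $j$, define $g_p^j(y)=\varphi_l^{|I|}(y^j_I)$. In (3.2), let $g_p=\sum_{j\in[J]}g_p^j$.*

In this example, $J=\Theta(\log\ell)$, $2M\le Jk\le C\ell$, and $\Gamma=J$.

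**Proposition 3.3.** *For the function of Example 2, every RHP with at most $L^a$ elements has gap at least $J/2$. Some decision tree with at most $L$ leaves has gap at most $C$.*

*Proof.* A variable in a block $I$ appears in $|I|$ of the forms $g_p$, each time with coefficient $\pm1/|I|$. The average over $p$ of $\sum_{i\in U}|g_{p,i}|$ is therefore $|U|/k\ge(Jk-M)/k\ge J/2$. The first claim follows from Lemma 3.1(i).

To build the tree, we first divide the range of every $x$ variable into $J$ equal intervals. Since $k\log J\le C\ell(\log J)/J$, this creates at most $\sqrt L$ cells when $L$ is large. Fix a cell with center $\hat x$ and write $c_p=c_p(\hat x)$. For $0\le q<2J$, let

$$S_q=\{p\in[k]\mid2^{-q-1}<c_p^2\le2^{-q}\},$$

and discard the empty sets. By (3.1), $\sum_q2^{-q}|S_q|\le2$. For a constant $\eta>0$, set

$$t_{q,j}=\eta\,2^j/|S_q|.$$

For each block $I$ at level $j$, we divide the range of every variable in $y_I^j$ into $\max\{\lceil t_{q,j}\rceil:S_q\cap I\ne\emptyset\}$ equal intervals. Blocks that meet no $S_q$ are left undivided.

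We first count the leaves. At each level, at most $|S_q|$ blocks meet $S_q$. The logarithm of the number of leaves in the cell is thus at most

$$\sum_q\sum_j|S_q|\,k2^{-j}\log\lceil t_{q,j}\rceil=\eta k\sum_q\sum_j\frac{\log\lceil t_{q,j}\rceil}{t_{q,j}} .$$

The numbers $t_{q,j}$ double with $j$, and the terms with $t_{q,j}\le1$ vanish. Each inner sum is therefore bounded by an absolute constant. The total is $O(\eta Jk)$, which is at most $\ell/2$ if $\eta$ is small enough in terms of $a$. We fix such an $\eta$, so that the tree has at most $L$ leaves.

We next bound the gap on a leaf. At level $j$, at most $\min\{2^j,|S_q|\}$ blocks meet $S_q$. Applying (3.1) in each of them gives

$$\sum_{p\in S_q}g_p^j(y-\hat y)^2\le\min\{2^j,|S_q|\}\min\{1,t_{q,j}^{-2}\}\le|S_q|\min\{t_{q,j}/\eta,\ t_{q,j}^{-2}\}.$$

The square roots of the last minimum have sum at most $C$ over $j$. By the triangle inequality, $\sum_{p\in S_q}g_p(y-\hat y)^2\le C|S_q|$. The indices outside all $S_q$ satisfy $c_p^2\le k^{-2}$. Hence

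$$\sum_pc_p^2\,g_p(y-\hat y)^2\le C\sum_q2^{-q}|S_q|+J^2/k\le C.$$

Lemma 3.1(ii), with $\kappa=1/J$ and $\Gamma=J$, completes the proof. ∎

### 3.4. The Price of Regularity.

**Theorem 3.4.** *For every $d\ge2$ and $a>1$, there are positive constants $c$, $C$, and $L_0$ such that*

$$c\,R_d(L)\le\rho_{d,a}(L)\le C\,R_d(L),\qquad\forall L\ge L_0.$$

*The lower bound also holds for $a=1$. It is attained with $n=O(\log L)$ variables by HPs that come from decision trees.*

*Proof.* The upper bound is Theorem 2.6. For $d\ge3$, the lower bound follows from Propositions 3.2 and 3.3, and both examples have $O(\ell)$ variables. For $d=2$, let $f$ be the product of the averages of two disjoint groups of $\lceil2M\rceil$ variables. The partition with one element has gap $2$. As in Lemma 3.1(i), every RHP with at most $L^a$ elements has gap at least $1/2$. ∎

## 4. Conclusion.

We determined, up to constants, the accuracy that is lost by requiring the partition in a piecewise polyhedral relaxation to be regular and of size at most $L^a$, for fixed degree and fixed $a>1$. Although regular refinements can be exponentially large, such a grid always comes within a polylogarithmic factor of the gap of any HP with $L$ elements, in any dimension. The loss is bounded for bilinear functions. From degree three onward, grids of polynomial size cannot always match decision trees within a constant factor.

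Two questions remain open. For $d\ge3$, our upper bound needs $a>1$, and we do not know the order of $\rho_{d,1}(L)$. In addition, the proof of Theorem 2.6 maximizes a function that need not be concave, so it does not provide an efficient algorithm for finding the grid.
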